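# THE EXACT CAPACITY EXPONENT OF THE KANERVA ASSOCIATIVE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a Kanerva memory with $n$-bit addresses, $2^{\kappa n}$ locations and access radius $\rho n$, where $0<\rho<1/2$. It stores uniformly random words of at most polynomial length at uniformly random addresses, and must correct a fraction $\delta<\min\{2\rho,1/2\}$ of address errors. Chou gave a lower bound on the exponential growth rate of its capacity. We determine this rate exactly. It is strictly larger than Chou's bound on an open set of parameters, and it is zero in a sparse regime where that bound needs an additional hypothesis. The rate is attained by random locations, and a strong converse holds for every placement chosen independently of the stored pairs. We also find the exact rates when entire spheres of attraction must be correct. Finally, for random locations and a single query, we find the capacity to within a factor $1+o(1)$ whenever the rate is positive and below the sphere packing bound.

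## ASSOCIATIVE MEMORY AND THREE NOTIONS OF CAPACITY

An associative memory is loaded with $M$ pairs $(X^{(j)},Y^{(j)})$ and then assigns an output $Y$ to each query $x$. The addresses $X^{(j)}\in\{0,1\}^n$ and the data $Y^{(j)}\in\{-1,+1\}^m$ are independent and uniform, and $m\geq1$ is at most polynomial in $n$. We add addresses modulo 2 and identify them with sets of coordinates, so that $|x+x'|$ is Hamming distance. Put $d=\lfloor\delta n\rfloor$. Call the $j$th sphere *correct* if every query within distance $d$ of $X^{(j)}$ returns $Y^{(j)}$.

Reliability as $n\to\infty$ can mean any of the following.

* **(a) Single query.** The query $X^{(1)}+e$ returns $Y^{(1)}$ with probability tending to 1, uniformly over fixed $e$ with $|e|\le d$.
* **(b) Most spheres.** The fraction of correct spheres tends to 1 in probability.
* **(c) All spheres.** With probability tending to 1, every sphere is correct.

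The *capacity exponent* for a criterion is the supremum of the $R>0$ for which it holds with $M=\lfloor2^{nR}\rfloor$, or zero if there is no such $R$.

Chou [1] stated a lower bound on the exponent of Kanerva's memory [3] under (a). At suitable parameters it meets the sphere packing bound $1-h(\delta)$, where $h$ is binary entropy in bits. No matching upper bound is given there for general parameters. Our comparisons are with the theorem as printed in [1]; we have not consulted the longer version [2]. Kanerva [3] and Keeler [4] estimated the capacity by treating crosstalk as Gaussian, and Bricken and Pehlevan [5] use similar signal-to-noise estimates. Zhang et al. [6] separate crosstalk into a finite-feature part and a geometric part, for uncorrupted queries to a random-feature memory. The same two parts appear below.

Exponential capacity is also known for dense associative memories. Demircigil et al. [7] proved the rate $(1-h(\delta))/2$ when each pattern receives one random corruption. Lucibello and Mézard [8] computed thresholds for continuous patterns using Derrida's random energy model. We borrow from that model the idea of discarding distances at which competing patterns typically do not occur.

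Theorem 1 below gives the exact exponent of the Kanerva memory under all three criteria. It rests on a retrieval theorem that covers all queries simultaneously (Theorem 2) and a strong converse for arbitrary locations (Theorem 3). Theorem 4 supplies the leading constant for a single query below the sphere packing bound.

## UNIVERSAL UPPER BOUNDS FOR WHOLE SPHERES

Criteria (b) and (c) are limited by the familiar distance properties of random codes [9]. Let
$$G_\delta=1-h(\min\{2\delta,1/2\}).$$

*Lemma 1:* For any associative memory, the exponent is at most $G_\delta$ under (b) and at most $G_\delta/2$ under (c).

*Proof:* Join $i$ and $j$ by an edge if $|X^{(i)}+X^{(j)}|\le2d$ and $Y^{(i)}\ne Y^{(j)}$. The two spheres then meet, so at least one is incorrect. The edges are pairwise independent, each with probability $p=2^{-nG_\delta+o(n)}$.

If $R>G_\delta/2$, Chebyshev's inequality shows that an edge exists with probability tending to 1. If $R>G_\delta$, every degree is binomial with exponentially large mean. By the Chernoff bound, all degrees are then $(1+o(1))Mp$ with probability tending to 1. A set of vertices meeting every edge of such a graph has size at least $(1/2-o(1))M$. ∎

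## THE KANERVA MEMORY AS A WEIGHTED VOTE

For the rest of the paper, fix
$$0<\rho<\tfrac12,\qquad \kappa>0,\qquad 0\le\delta<\min\{2\rho,\tfrac12\}, \tag{1}$$
and put $r=\lfloor\rho n\rfloor$ and $k=2^{\lfloor\kappa n\rfloor}$. The memory has a list $Z=(Z_1,\dots,Z_k)$ of locations in $\{0,1\}^n$, with repetitions allowed. This *placement* is always independent of the stored pairs. We call it *random* if its entries are independent and uniform.

A location is *shared* by two addresses if it lies within distance $r$ of both. Let $N(x,x')$ count the locations shared by $x$ and $x'$. Kanerva's outer-product rule, equation (2) of [1], gives the output
$$Y=\operatorname{sgn}\sum_{j=1}^M N(x,X^{(j)})\,Y^{(j)}. \tag{2}$$
The sign is taken coordinatewise, with $\operatorname{sgn}0=1$.

Let $q_t$ be the probability that a uniform location is shared by two given addresses at distance $t$. Put $\mu_t=kq_t$ and $b_t=2^{-n}\binom nt$, and define
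$$I(\tau)=\tau+(1-\tau)\,h\!\left(\frac{\rho-\tau/2}{1-\tau}\right)\quad(0\le\tau\le2\rho),\qquad \sigma=\kappa+I(\delta)-1 .$$
The function $I$ already underlies the formulas of [1].

*Lemma 2:* Let $\theta=\rho/(1-\rho)<1$. We have $q_t=0$ for $t>2r$, and the following hold uniformly for $t\le2r$.

1. $q_t=2^{n(I(t/n)-1)+o(n)}$. In addition, $\mu_d=O(n^{-1/2}2^{n\sigma})$.
2. If $|x+x'|=t$ and $\ell\ge0$, a uniform location is within $r-\ell$ of $x$ and within $r$ of $x'$ with probability $O(n\theta^{\ell/2}q_t)$.

*Proof:* Write $x'=x+e$. Say that $z$ has *type* $(u,v)$ relative to $(x,e)$ if it differs from $x$ in $u$ coordinates outside $e$ and in $v$ coordinates inside $e$. Its distances to $x$ and $x'$ are $u+v$ and $u+t-v$. Thus it is shared exactly when
$$u+|v-t/2|\le r-t/2. \tag{3}$$
Let $u_t=\lfloor r-t/2\rfloor$. For $1\le u\le u_t$ we have $\binom{n-t}{u-1}\le\theta\binom{n-t}{u}$. Count the type $(u_t,\lfloor t/2\rfloor)$ for a lower bound, and all types with $u\le u_t$ for an upper bound. This gives
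$$\frac{2^{t-n}}{n+1}\binom{n-t}{u_t}\le q_t\le\frac{2^{t-n}}{1-\theta}\binom{n-t}{u_t}.$$
Stirling's formula now gives part 1. The factor $n^{-1/2}$ appears because $u_d/(n-d)$ has a limit in $(0,1/2)$. In part 2, adding the two distance constraints forces $u\le u_t-(\ell-1)/2$, and the same geometric sum applies. ∎

We shall use these standard inequalities.

* **Chernoff.** A sum $T$ of independent variables in $[0,a]$ satisfies $P\{T>2ET+aL\}\le\exp(-L)$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$.
* **Hoeffding and Berry–Esseen.** Let $\nu=\sum_j\pm a_j$, with independent fair signs, $a_j\ge0$, and $V=\sum a_j^2>0$. Then $P\{|\nu|\ge S\}\le2\exp(-S^2/2V)$. The distribution function of $\nu/\sqrt V$ is everywhere within $\max_j a_j/\sqrt V$ of the standard normal distribution function $\Phi$.
* **Erdős [10].** If $K$ of these $a_j$ exceed $S$, then $P\{|\nu|\le S\}=O(K^{-1/2})$.
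* **McDiarmid [11].** A 1-Lipschitz function of a uniform point of $\{0,1\}^n$ deviates from its mean by at least $\lambda$, in a given direction, with probability at most $\exp(-2\lambda^2/n)$.

The letter $c$ denotes a positive constant, independent of $n$, whose value may change from line to line.

## THE CAPACITY EXPONENT OF THE KANERVA MEMORY

Put $\Delta(\tau)=I(\delta)-I(\tau)$. Define $C^*=0$ if $\sigma\le0$, and otherwise
$$C^*=\min_{\delta\le\tau\le2\rho}\Big[\,1-h(\tau)+\Delta(\tau)+\min\{\Delta(\tau),\sigma\}\Big]. \tag{4}$$
This minimum has a closed form. Differentiation gives
$$I'(\tau)=\tfrac12\log_2\left(1-\frac{(1-2\rho)^2}{(1-\tau)^2}\right),$$
so $I$ is strictly decreasing and concave. The strictly concave functions $h+2I$ and $h+I$ have their maxima at, respectively,
$$\gamma=\tfrac34-\sqrt{\tfrac9{16}-2\rho(1-\rho)}\qquad\text{and}\qquad\beta=2\rho(1-\rho).$$
Here $0<\gamma<\beta<2\rho$ and $\rho<\beta<1/2$. The identity $\sum_tb_tq_t=q_0^2$ shows that $h(\beta)+I(\beta)=2h(\rho)$.

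Let $\gamma'=\max\{\gamma,\delta\}$ and $\beta'=\max\{\beta,\delta\}$. For $\sigma>0$ we obtain
$$C^*=\min\{A,B\},\qquad
\begin{aligned}A&=1+2I(\delta)-h(\gamma')-2I(\gamma'),\\ B&=\kappa+2I(\delta)-h(\beta')-I(\beta').\end{aligned} \tag{5}$$
In this case $0<C^*\le1-h(\delta)$. Moreover, by Lemma 2,
$$\Sigma_n:=\sum_{t>d}b_t(\mu_t+\mu_t^2)\qquad\text{satisfies}\qquad\Lambda_n:=\frac{\mu_d^2}{\Sigma_n}=2^{nC^*+o(n)}. \tag{6}$$

*Theorem 1:* Under (1), the capacity exponents of the Kanerva memory with random locations are
$$\text{(a) } C^*,\qquad\text{(b) }\min\{C^*,G_\delta\},\qquad\text{(c) }\min\{C^*,G_\delta/2\}.$$
No sequence of placements independent of the stored pairs has a larger exponent under any of these criteria.

*Proof:* The lower bounds are deduced from Theorem 2 in the next section. The upper bounds are deduced from Lemma 1 and Theorem 3 in the section after it. ∎

*Interpretation:* In our notation, the bound of [1] is
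$$C_{\rho,\kappa}(\delta)=\min\{\kappa,\kappa_0\}+2I(\delta)-2h(\rho),\qquad \kappa_0=1+2h(\rho)-h(\gamma)-2I(\gamma).$$
This is (5) with $\gamma,\beta$ in place of $\gamma',\beta'$. When $\sigma>0$ we therefore have $C^*\ge C_{\rho,\kappa}(\delta)$, and *the inequality is strict exactly when $\delta>\gamma$ and $\kappa>\kappa_0$*.

To check this, note that the formulas agree for $\delta\le\gamma$. For $\gamma<\delta\le\beta$ only $A$ increases, which matters precisely when $\kappa>\kappa_0$. For $\delta>\beta$ both terms increase, and $\sigma>0$ already implies $\kappa>1-I(\beta)>\kappa_0$.

When $\sigma\le0$, a query at distance $d$ usually shares no location with its target. The theorem printed in [1] thus needs the additional hypothesis $\sigma>0$. The table illustrates both effects.

| $\rho$ | $\kappa$ | $\delta$ | $C_{\rho,\kappa}(\delta)$ | $C^*$ |
|---|---|---|---|---|
| 0.1 | 0.8 | 0.19 | 0.23 | 0.30 |
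| 0.2 | 0.6 | 0.36 | −0.04 | 0.06 |
| 0.1 | 0.5 | 0 | 0.50 | 0 |

Since $G_\delta/2<1-h(\delta)$, attainment of the sphere packing bound in [1] must be read in sense (a). It is impossible in sense (c).

Theorem 1 also shows that Chou's parameters reach that bound with the smallest possible $\kappa$. Let $\rho_0$ be the value of $\rho$ for which $\gamma=\delta$.

*Corollary:* Let $0<\delta<1/2$. Over all $\rho\in(\delta/2,1/2)$ and all placements, the least $\kappa$ giving exponent $1-h(\delta)$ under (a) is $\kappa_0(\rho_0)$. This value exceeds $1-h(\delta)$.

*Proof:* Write $I_\rho$ for $I$, and set $K(\rho)=1-h(\delta)+2h(\rho)-2I_\rho(\delta)$. Since $I_\rho(\delta)<I_\rho(0)=h(\rho)$, we have $K(\rho)>1-h(\delta)$. Also
$$\partial_\rho I_\rho(\delta)=h'\!\left(\frac{\rho-\delta/2}{1-\delta}\right)>h'(\rho)>0,$$
so $K$ is decreasing.

Suppose $C^*=1-h(\delta)$. Then $A\ge1-h(\delta)$, which forces $\gamma\le\delta$, that is, $\rho\le\rho_0$. Let $\rho_1<\rho_0$ solve $2\rho_1(1-\rho_1)=\delta$. If $\rho\ge\rho_1$, the condition $B\ge1-h(\delta)$ reads $\kappa\ge K(\rho)$. If $\rho<\rho_1$, the condition $\sigma>0$ gives $\kappa>1-I_{\rho_1}(\delta)=K(\rho_1)$. In both cases $\kappa\ge K(\rho_0)=\kappa_0(\rho_0)$.

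At $(\rho_0,\kappa_0(\rho_0))$ we have $A=B=1-h(\delta)$ and $\sigma=2h(\rho_0)-h(\gamma)-I(\gamma)>0$, so this value is attained. ∎

## A LOWER BOUND FOR RANDOM LOCATIONS

*Theorem 2:* Assume (1) and $\sigma>0$, and let $Z$ be random. Fix $R<C^*$ and $\eta>0$, and let $M\le2^{nR}$. For large $n$, the following holds with probability at least $1-\exp(-2^{cn})$. For every $j$, every query within distance $d$ of $X^{(j)}$ and farther than $d+\eta n$ from all other stored addresses returns $Y^{(j)}$.

*Proof:* Decreasing $\eta$ strengthens the claim, so assume $\delta+\eta<2\rho$. Let $L=2^{\zeta n}$, where $\zeta>0$ will be chosen small.

First expose $Z$. Apply the Chernoff bounds and a union bound over addresses. Outside an event of probability $\exp(-2^{cn})$, all pairs $x,x'$ satisfy, with $t=|x+x'|$,
$$N(x,x')\le2\mu_t+L,\qquad\text{and}\qquad N(x,x')\ge\mu_t/2\ge2^{n\sigma-o(n)}\ \text{ if }t\le d, \tag{7}$$
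and all $x$ satisfy
$$2^{-n}\sum_{x':\,|x+x'|>d}N(x,x')\le2\sum_{t>d}b_t\mu_t+Lq_0. \tag{8}$$
For (8) we used that each location contributes at most $q_0$ to the left side.

By (7), $N\le3\mu_t$ when $\mu_t\ge L$, and $N\le3L$ otherwise. In either case $N^2\le9\mu_t^2+3LN$. With (8), this gives
$$2^{-n}\sum_{x':\,|x+x'|>d}N(x,x')^2\le9L\Sigma_n+3L^2q_0 .$$

Next expose the stored addresses. Let $V(x)$ be the sum of $N(x,X^{(i)})^2$ over those $i$ with $|x+X^{(i)}|>d+\eta n$. Given $Z$, the contributions of different $i$ are independent, and (7) bounds each of them. Outside another event of probability $\exp(-2^{cn})$, all $x$ therefore satisfy
$$V(x)\le18LM\Sigma_n+6L^2Mq_0+L\left(2^{n(\sigma-\Delta(\delta+\eta))+o(n)}+L\right)^2. \tag{9}$$

By (6), $M\Sigma_n\le2^{n(2\sigma+R-C^*)+o(n)}$. We also have $Mq_0\le2^{n\sigma+o(n)}$. Indeed, if $\delta\le\beta$ then
$$R+h(\rho)-1<B+h(\rho)-1=\sigma+I(\delta)-h(\rho)\le\sigma.$$
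If $\delta>\beta$, then $\delta>\rho$ and $R+h(\rho)-1<h(\rho)-h(\delta)<0$. Since $C^*-R$, $\sigma$ and $\Delta(\delta+\eta)$ are positive, a small enough $\zeta$ makes (9) at most $2^{2n\sigma-cn}$.

Finally expose the data. For a query as in the statement, the $j$th weight in (2) is at least $2^{n\sigma-o(n)}$, and the squares of the other weights sum to $V(x)$. By Hoeffding's inequality, a given output bit is wrong with probability at most $\exp(-2^{cn})$. A union bound over at most $m2^n$ output bits completes the proof. ∎

*Interpretation:* Below $C^*$, a query in a sphere of attraction can fail only if a second stored address lies within $d+\eta n$ of it. For a fixed error pattern and small $\eta$, this has probability at most $M2^{-n(1-h(\delta+\eta))}$. Since $R<C^*\le1-h(\delta)$, the bound tends to zero for small $\eta$, and (a) holds.

The entire $j$th sphere is correct if no other stored address lies within $2d+\eta n$ of $X^{(j)}$. For $\delta<1/4$ and small $\eta$, a given $j$ violates this condition with probability at most $M2^{-n(1-h(2\delta+\eta))}$. Markov's inequality gives (b) if in addition $R<G_\delta$. A union bound over $j$ gives (c) if $R<G_\delta/2$. For $\delta\ge1/4$ we have $G_\delta=0$ and there is nothing to prove. This establishes the lower bounds in Theorem 1.

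## AN UPPER BOUND FOR EVERY PLACEMENT

A structured placement might concentrate its crosstalk on a set of addresses so small that no stored address falls in it. A variance calculation cannot exclude this possibility. We therefore bound the crosstalk from below after truncating it at the level of the signal.

In this section $Z$ is arbitrary and fixed. Let $x$ be uniform, and let $e$ be an independent uniform vector of weight $d$. For a positive integer $s$, put
$$f_s(y)=\min\{y/s,1\}.$$
This function is nondecreasing, concave and subadditive on $y\geq0$.

We need one observation about thinning. Suppose each of $K$ objects survives with probability at least $\omega$, with arbitrary dependence, and let $K'$ count the survivors. For $K>0$, concavity gives $f_s(K')\ge(K'/K)f_s(K)$. Hence
$$Ef_s(K')\ge\omega f_s(K). \tag{10}$$

*Lemma 3:* Fix $\tau\in(\delta,2\rho)$. Let $e'$ be uniform of weight $t=\lfloor\tau n\rfloor$ and independent of $x$. Suppose $\mathcal Q\subseteq\{0,1\}^n$ and $s$ satisfy
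$$P\{x\in\mathcal Q,\ N(x,x+e)\ge s\}\ge n^{-3}. \tag{11}$$
Then, uniformly in $Z$, $\mathcal Q$ and $s$,
$$J:=E\big[1_{\mathcal Q}(x)\,f_s(N(x,x+e'))\big]\ge2^{-n\Delta(\tau)-o(n)}.$$

*Proof:* Fix a small $\eta>0$ and put $u^*=r-d/2$. Let $N_{u,v}(x,e)$ count the locations of type $(u,v)$ relative to $(x,e)$. By (3), the shared types are those with $u+|v-d/2|\le u^*$. Call a shared type *peripheral* if $u\ge u^*-2\eta n$. Such a type has $|v-d/2|\le2\eta n$.

*Step 1.* We show that some peripheral type satisfies
$$E\big[1_{\mathcal Q}(x)\,f_s(N_{u,v}(x,e))\big]\ge2^{-o(n)}. \tag{12}$$
There are at most $n^2$ types. By (11) and subadditivity, the left side of (12) is at least $n^{-5}$ for some shared type $(u_0,v_0)$. If this type is peripheral, we are done.

Otherwise $u_0<u^*-\eta n<(n-d)/2$, so there is a $\pi\in(0,1/2)$ with
$$u_0(1-\pi)+(n-d-u_0)\pi=u^*-\eta n.$$
Given $e$, draw a vector $\xi$ independently of $x$. Its coordinates are independent, and equal 1 with probability $1/2$ inside $e$ and with probability $\pi$ outside $e$. Let $N'(x,e)$ count the locations whose type is within $n^{2/3}$ of $(u^*-\eta n,\,d/2)$ in both coordinates.

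By Chebyshev's inequality, each location counted by $N_{u_0,v_0}(x,e)$ is counted by $N'(x+\xi,e)$ with probability at least $1/2$. The pair $(x+\xi,e)$ has the same law as $(x,e)$. Thus (10) gives
$$Ef_s(N'(x,e))\ge n^{-5}/2. \tag{13}$$

We restore the restriction to $\mathcal Q$ by the blowing-up method of Ahlswede, Gács and Körner [12]. By (11), $\mathcal Q$ has density at least $n^{-3}$. McDiarmid's lower tail bound shows that the mean distance from $x$ to $\mathcal Q$ is $O(\sqrt{n\log n})$. The upper tail bound then shows that this distance exceeds $n^{2/3}$ with probability at most $\exp(-n^{1/3})$ for large $n$. Together with (13), this yields
$$\sum_{|w|\le n^{2/3}}E\big[1_{\mathcal Q}(x+w)\,f_s(N'(x,e))\big]\ge n^{-5}/4 .$$
The sum has $2^{o(n)}$ terms, so some $w$ contributes at least $2^{-o(n)}$.

Relative to $(x+w,e)$, every location counted by $N'(x,e)$ has type within $2n^{2/3}$ of $(u^*-\eta n,\,d/2)$ in both coordinates. For large $n$, all such types are peripheral. Since $(x+w,e)$ has the law of $(x,e)$, subadditivity gives (12).

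*Step 2.* Generate $e'$ by adding to $e$ a uniformly chosen set of $t-d$ new coordinates. Consider a location of the type $(u,v)$ in (12), and put $\ell=\lceil t/2\rceil-v$. Suppose it differs from $x$ in exactly $\ell$ of the new coordinates. Its distance to $x+e'$ is then
$$u+v+t-2(v+\ell)\le u+v\le r,$$
so it is shared by $x$ and $x+e'$. Given $(x,e)$, this happens with the hypergeometric probability
$$\omega=\binom{t-d}{\ell}\binom{n-t}{u-\ell}\Big/\binom{n-d}{u}.$$
Because the type is peripheral,
$$\frac un=\rho-\frac\delta2+O(\eta),\qquad\frac\ell n=\frac{\tau-\delta}2+O(\eta),\qquad\frac{u-\ell}n=\rho-\frac\tau2+O(\eta).$$
For small $\eta$ and large $n$, all three binomial coefficients are nonzero. By Stirling's formula, as $n\to\infty$ and then $\eta\to0$, the quantity $n^{-1}\log_2\omega$ approaches
$$(\tau-\delta)+(I(\tau)-\tau)-(I(\delta)-\delta)=-\Delta(\tau).$$
Applying (10) conditionally on $(x,e)$ and using (12), we get $J\ge\omega\,2^{-o(n)}$. Since $\eta$ is arbitrarily small, the lemma follows. ∎

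*Theorem 3:* Assume (1). Suppose that $\sigma\le0$, or that $M\ge2^{nR}$ for a fixed $R>C^*$. Query the memory at $X^{(1)}+e$, where $e$ is independent and uniform of weight $d$. Then, uniformly over all placements $Z$,
$$P\{Y=Y^{(1)}\}=2^{-m}+O(n^{-1/2}).$$

*Proof:* Put $x=X^{(1)}+e$, which is uniform and independent of $e$. Let $S=N(x,x+e)$ and $N_j=N(x,X^{(j)})$ for $j\ge2$. For every $Z$ we have $ES=\mu_d$.

Given $e$ and the addresses, the $m$ output bits are correct independently. For one bit, let $\nu$ be the contribution of the words $j\ge2$ to (2). Given $\nu$ as well, the bit is correct with probability at least $1/2$. This probability is exactly $1/2$ if $S=0$ or $|\nu|>S$. In particular $P\{Y=Y^{(1)}\}\ge2^{-m}$.

If $\sigma\le0$, then $P\{S\ge1\}\le\mu_d=O(n^{-1/2})$ by Lemma 2, and the theorem follows. Assume now that $\sigma>0$. Define
$$T_s(x)=2^{-n}\sum_{x'}f_s(N(x,x'))^2,\qquad \mathcal E=\{S\ge1,\ (M-1)T_S(x)\le n\}.$$
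We claim that $P(\mathcal E)<1/n$ for all large $n$ and all $Z$.

Suppose instead that $P(\mathcal E)\ge1/n$ for infinitely many $n$ and corresponding placements. Since $S\le k$, there is a power of two $s$ such that $\mathcal E\cap\{s\le S<2s\}$ has probability at least $n^{-3}$. On this event $T_s(x)\le4T_S(x)$. Hence (11) holds for
$$\mathcal Q=\{x:(M-1)T_s(x)\le4n\}.$$
Markov's inequality also gives $s\le n^3\mu_d=2^{n\sigma+o(n)}$.

Take any $\tau\in(\delta,2\rho)$, and let $t$, $e'$ and $J$ be as in Lemma 3. Then
$$\frac{4n}{M-1}\ge E[1_{\mathcal Q}(x)T_s(x)]\ge b_t\,E\big[1_{\mathcal Q}(x)f_s(N(x,x+e'))^2\big]\ge b_t\max\{J^2,\ J/s\}.$$
The bound $J^2$ comes from Cauchy–Schwarz. The bound $J/s$ holds because $N$ is an integer, so that $f_s(N)$ is either zero or at least $1/s$. Lemma 3 now gives
$$R\le1-h(\tau)+\Delta(\tau)+\min\{\Delta(\tau),\sigma\}.$$
The right side is continuous in $\tau$, so (4) implies $R\le C^*$. This contradiction proves the claim.

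Now condition on $(x,e)$ outside $\mathcal E$ with $S\ge1$. The sum $U=\sum_{j\ge2}f_S(N_j)^2$ has independent terms in $[0,1]$ and mean greater than $n$. By Chebyshev's inequality, $U\ge n/2$ with probability at least $1-4/n$. In that event, at least one of the following holds.

* At least $n/4$ of the $N_j$ exceed $S$. Erdős's inequality then gives $P\{|\nu|\le S\}=O(n^{-1/2})$.
* The $N_j$ not exceeding $S$ have squares summing to at least $nS^2/4$. Conditioning on the other signs and applying Berry–Esseen gives the same bound.

Thus, outside an event of probability $O(1/n)$, the word is correct with conditional probability at most $(1/2+O(n^{-1/2}))^m$. This is $2^{-m}+O(n^{-1/2})$ uniformly in $m$. ∎

*Interpretation:* Above $C^*$, the success probability exceeds that of a blind guess by a vanishing amount, however the locations are arranged in advance. Each of (a), (b) and (c) would force this probability to tend to 1; for (b) we use the exchangeability of the stored pairs. All three exponents are therefore at most $C^*$. With Lemma 1, this completes the proof of Theorem 1.

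## THE LEADING CONSTANT

Chou [1] noted that agreement with Kanerva and Keeler at $\delta=0$ depends on whether an undetermined factor $2^{O(\log n)}$ is a constant. The next theorem identifies the subexponential factor, and also applies to $\delta>0$ below the sphere packing bound.

*Theorem 4:* Assume (1) and $0<C^*<1-h(\delta)$. Let $Z$ be random, and query the memory at $X^{(1)}+e$, where $e$ is fixed and $|e|=d$. For every sequence $M=M_n\geq1$, with $\Lambda_n$ as in (6),
$$P\{Y=Y^{(1)}\}=\Phi\left(\sqrt{\Lambda_n/M}\right)^m+o(1).$$

*Proof:* By symmetry, the probability is the same for every $e$ of weight $d$. Passing to subsequences, assume that $n^{-1}\log_2M$ has a limit in $[0,\infty]$. If the limit is below $C^*$, both sides tend to 1, by Theorem 2 and (6). If it is above $C^*$, both sides are $2^{-m}+o(1)$, by Theorem 3 and (6). We may therefore take $M=2^{o(n)}\Lambda_n$. Condition on the query $x$.

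Choose $\eta>0$ with $\delta+\eta<\min\{2\rho,1/2\}$ and $C^*<1-h(\delta+\eta)$, and put $D=d+\eta n$. Both $M\sum_{t\le D}b_t$ and $\Lambda_n\sum_{t\le D}b_t$ are exponentially small. The first fact shows that, with probability $1-o(1)$, no competing address lies within $D$ of $x$. The second, together with $\mu_t\le2^{o(n)}\mu_d$ for $t>d$, shows that
$$\sum_{t>D}b_t(\mu_t+\mu_t^2)=(1+O(2^{-cn}))\Sigma_n. \tag{14}$$

Let $\langle N^2\rangle_t$ be the average of $N(x,x')^2$ over the $x'$ at distance $t$ from $x$. We claim that, uniformly in $t\le2r$,
$$E\,\big|\langle N^2\rangle_t-\mu_t-\mu_t^2\big|=O(2^{-cn})(\mu_t+\mu_t^2). \tag{15}$$

Since $\kappa+h(\rho)-1\ge\sigma>0$, we can choose $\zeta>0$ so that $kb_w\ge2^{n\sigma/2}$ for all $r-\zeta n<w\le r$ and large $n$. Let $\tilde N\le N$ count only the shared locations whose distance from $x$ lies in this range. Both counts are binomial. By part 2 of Lemma 2, both have second moment $(1+O(2^{-cn}))(\mu_t+\mu_t^2)$. It therefore suffices to bound the variance of
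$$\langle\tilde N^2\rangle_t=\sum_ia(Z_i)+\sum_{i\ne i'}a(Z_i,Z_{i'}).$$
Here $a(z)$ is the fraction of $x'$ at distance $t$ for which $z$ is counted by $\tilde N$, and $a(z,z')$ is the fraction for which both $z$ and $z'$ are counted.

The value $a(z)$ depends only on $w=|z+x|$, and $Ea(Z_1)\le q_t$. Hence $b_wa(z)\le q_t$, and so $a(z)\le\alpha\mu_t$ with $\alpha=2^{-n\sigma/2}$. The first sum thus has variance at most $\alpha\mu_t^2$.

In the second sum, terms with disjoint index pairs are independent. Also $a(z,z')\le a(z)$ and $Ea(z,Z_2)\le q_ta(z)$. Its variance is therefore at most
$$2k^2E[a(Z_1,Z_2)^2]+4k^3E[a(Z_1,Z_2)a(Z_1,Z_3)]\le2\alpha\mu_t^3+4\alpha\mu_t^4 .$$
This proves (15).

By (14), (15) and Markov's inequality, with probability $1-o(1)$,
$$\sum_{t>D}b_t\langle N^2\rangle_t=(1+O(2^{-cn}))\Sigma_n.$$
The upper bound in (7), with $L=2^{n\sigma/2}$, also holds with probability $1-o(1)$. It gives $N(x,x')\le2^{-cn}\mu_d$ whenever $|x+x'|>D$.

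Fix a $Z$ with these two properties. Let $V$ be the sum of $N(x,X^{(j)})^2$ over competitors farther than $D$ from $x$. Its mean is $(1+O(2^{-cn}))M\Sigma_n=2^{o(n)}\mu_d^2$, and its terms are independent and at most $2^{-cn}\mu_d^2$. Apply Chebyshev's inequality to $V$ given $Z$, and separately to the binomial signal $S=N(x,X^{(1)})$. With probability $1-o(1)$,
$$V=(1+O(2^{-cn}))M\Sigma_n,\qquad S=(1+O(2^{-cn}))\mu_d.$$

On these events, Berry–Esseen shows that each bit is correct with conditional probability $\Phi(S/\sqrt V)+O(2^{-cn})$. Since $y\Phi'(y)$ is bounded, this equals $\Phi(\sqrt{\Lambda_n/M})+O(2^{-cn})$. The bits are conditionally independent and $m2^{-cn}\to0$, so the theorem follows. ∎

*Interpretation:* Fix $0<\epsilon<1/2$, and define $y_m>0$ by $\Phi(y_m)^m=1-\epsilon$. The Gaussian tail estimate gives $y_m^2\sim2\ln m$ as $m\to\infty$. Under the hypotheses of Theorem 4, the largest $M$ with error probability at most $\epsilon$ is
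$$(1+o(1))\,\Lambda_n/y_m^2 .$$

Now take $\delta=0$ and $\kappa>1-h(\rho)$. Then $C^*=\min\{\kappa,\kappa_0\}<1$, so the theorem applies. The identity $\sum_tb_tq_t=q_0^2$ and Lemma 2 give
$$\frac1{\Lambda_n}=\frac{1+o(1)}{k}+2^{-n\kappa_0+o(n)}.$$
For $1-h(\rho)<\kappa<\kappa_0$, the capacity is therefore $(1+o(1))k/y_m^2$. In this range the proportionality to $k$ predicted in [3,4] holds for each fixed word length. If $m\to\infty$, the capacity is instead asymptotic to $k/(2\ln m)$.

## CONCLUSION

For the parameters (1) and uniformly random stored pairs, the single-query capacity exponent of the Kanerva memory is $C^*$. Requiring most spheres to be correct caps it at $G_\delta$, and requiring all of them caps it at $G_\delta/2$. Random locations attain these exponents, and no placement independent of the stored pairs improves on them. For $\delta>0$, reaching the sphere packing bound therefore takes exponentially more locations than stored words. For random locations and $0<C^*<1-h(\delta)$, the single-query capacity is known to within a factor $1+o(1)$. We have not treated the boundary parameters excluded by (1), the leading constant when $C^*=1-h(\delta)$, or locations whose access regions are not Hamming balls of a common radius.
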